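\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\stat}{stat}

\begin{document}

\title[Harmonic mean and random networks]{Harmonic mean, random networks and the Cauchy law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The harmonic mean is the effective conductivity of a one-dimensional
network, and its singularity gives rise to stable laws. We show that
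a stable law appears in every higher dimension as well. Let the edges
of the discrete torus of dimension $d\ge2$ carry independent
conductances whose common density is compactly supported, has bounded
variation, and charges both signs. Then the effective conductivity
does not homogenize: it converges in distribution to a nondegenerate
Cauchy law. The parameter of this law is the boundary value of the
analytically continued homogenized coefficient. If the density is also
positive and Lipschitz near zero, a Cauchy approximation holds on
every loopless network of bounded degree in which no edge has much
influence. In both cases we estimate the ratio of the densities
uniformly on the line, with a logarithmic rate.
\end{abstract}
\maketitle

\section*{Introduction}
The starting point of this paper is the analysis of the memoryless
learner by Komarova and Rivin \cite{kr}. They traced the speed of
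learning to the smallest critical point of a random polynomial, and
from there to the harmonic mean of a random sample, whose fluctuations
follow a stable law. Along the way they pointed to a wider problem, on
which they found almost no literature: the statistics of a mean whose
singularity lies within the range of the sample.

The harmonic mean is accessible because it is a function of a sum of
independent variables. It is also the first member of a family of
means for which no such formula is available. Put a conductance $c_e$
on each edge of the torus $(\Z/L\Z)^d$, fix a unit vector $p\in\R^d$,
and let $p_e$ be its component along $e$. The \emph{effective
conductivity} is
\[
M_L(c)=L^{-d}\stat_u\sum_e c_e\,(p_e+\nabla u_e)^2,
\]
where $u$ ranges over functions on the vertices and $\stat$ is the
value at the stationary point. For $d=1$ this is the harmonic mean.
When the $c_e$ are independent samples from a law with compact support
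in $(0,\infty)$, $M_L$ converges to a constant. This is the basic
theorem of stochastic homogenization (see \cite{kun,gno}).

Conductances of both signs occur in networks of inductors and
capacitors, and in mixtures of metals and dielectrics \cite{cgll}. The
problem is then not elliptic, and the poles of $M_L$ lie within the
range of the sample. Dykhne \cite{dyk} observed that planar duality
assigns a \emph{non-real} effective conductivity to such a medium,
although $M_L$ is real for every $L$. So we ask:
\begin{quote}
\emph{What replaces the law of large numbers when the conductances
take both signs?}
\end{quote}

Throughout the paper, $X=(X_e)$ are independent variables with a
common density $\rho$ which is \emph{compactly supported and of
bounded variation}; uniform densities are an example. For large real
$z$, let $\sigma(z)$ be the limit of $M_L(X+z)$, where $z$ is added to
every conductance. This function continues analytically to the upper
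half-plane $\HH$. For $w\in\HH$ write
\[
P_w(x)=\frac{\im w}{\pi|x-w|^2}
\]
for the Cauchy density with center $\re w$ and width $\im w$. Our main
result is the following.\footnote{Bracketed numbers locate each
statement in the body of the paper.}

\begin{itheorem}{\bf[\ref{lattice}]}\label{A}
Let $d\ge2$, and suppose that $\rho$ gives positive mass to both
half-lines. Then $\sigma_*=\lim_{\eta\downarrow0}\sigma(i\eta)$ exists
and $\im\sigma_*>0$. For large $L$ the variable $M_L(X)$ has a
continuous density $f_L$, and for every $\theta<1$,
\[
\sup_{x\in\R}\left|\frac{f_L(x)}{P_{\sigma_*}(x)}-1\right|
=O\big((\log L)^{-\theta}\big).
\]
\end{itheorem}

The imaginary part of the homogenized coefficient is thus the width of
a limit law. For self-dual planar media it can be computed.

\begin{itheorem}{\bf[\ref{dual}]}\label{B}
Let $d=2$, and suppose that $-k/X_e$ has the same law as $X_e$ for
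some $k>0$. Then $\sigma_*=i\sqrt k$.
\end{itheorem}

Our method needs a density. Two-valued conductances are therefore not
covered, although they are covered once each value is spread uniformly
over an interval, however short. We treat one direction $p$ at a time,
and we do not claim that the logarithmic rate is sharp.

\subsection*{Notation}
Expectation is written $\E$, and $\partial_e=\partial/\partial c_e$.
The vector with all coordinates equal to $i$ is $\ii$. The hyperbolic
distance on $\HH$, for the metric $|dw|/\im w$, is $\dist$. We fix
$K\ge1$ with $\operatorname{supp}\rho\subset[-K,K]$. Constants $C$ may
depend on $\rho$ and on the dimension or the degree bound, but never
on the size of the network.

\subsection*{Networks and polynomials}
A \emph{network} is a finite connected graph, with oriented and
possibly multiple edges, together with a real unit vector $g=(g_e)$
orthogonal to all gradients. Its \emph{mean} is
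\[
M(c)=\stat_u\sum_ec_e\,(g_e+\nabla u_e)^2 .
\]
The torus is the case $g_e=L^{-d/2}p_e$. The conductance between two
terminals of a graph, divided by its value at $c\equiv1$, takes this
form when the terminals are identified.

Let $\Pi$ be the orthogonal projection onto the gradients, and let
$D_x$ be the diagonal matrix with real entries $x_e$. Completing the
square gives
\begin{equation}\label{spectral}
M(x+z)=z+\langle g,D_xg\rangle-\int\frac{d\nu_x(t)}{t+z},
\end{equation}
where $\nu_x$ is the spectral measure of $\Pi D_x\Pi$ at the vector
$\Pi D_xg$. By the matrix-tree theorem, $\nu_x$ is carried by the
roots of
\[
\sum_{T}\prod_{e\in T}(t-x_e),
\]
the sum being over spanning trees. For a cycle this polynomial is the
derivative of $\prod_e(t-x_e)$, and we recover the relation between
eigenvalues and critical points used in \cite{kr}. On the torus, the
limit of $\E\nu_X$ is a version of the spectral measure of Bergman
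\cite{berg} and Golden--Papanicolaou \cite{gp}.

\begin{itheorem}{\bf[\ref{measure}]}\label{Cc}
Let $d\ge2$, and let $[x_-,x_+]$ be the convex hull of
$\operatorname{supp}\rho$. As $L\to\infty$, the measures $\E\nu_X$
converge weakly. On $(x_-,x_+)$ the limit has a strictly positive
density, which is locally H\"older continuous of every exponent less
than $1$.
\end{itheorem}

\subsection*{Statistics of network means}
When $\rho$ is positive and regular at zero, the geometry of the
lattice plays no role. The analogue of the Lindeberg ratio for a
network is
\[
\kappa=\max_e\ \max_{1\le c\le2}\ \partial_eM(c),
\]
where the inner maximum is over conductances all lying in $[1,2]$.

\begin{itheorem}{\bf[\ref{general}]}\label{D}
Suppose that $\rho$ is Lipschitz near $0$ and $\rho(0)>0$. Consider
any network without loops in which every edge has an endpoint of
degree at most $q$. Then $M(X)$ has a continuous density $f$, and
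$C^{-1}P_i\le f\le CP_i$. If $\kappa\le1/2$, there is $w\in\HH$ with
$\dist(w,i)\le C$ such that
\[
\sup_{x\in\R}\left|\frac{f(x)}{P_w(x)}-1\right|
\le C\big(\log(1/\kappa)\big)^{-1/3}.
\]
The constant $C$ depends only on $\rho$ and $q$.
\end{itheorem}

Both limit theorems come from comparing $X$ with the dissipative
conductances $X+i\eta$, for which the problem is elliptic. The Schwarz
lemma bounds the effect of changing $\eta$ by $1/\eta$, which is not
integrable at zero. Our main task is to improve this bound uniformly
in the size of the network.

\begin{itheorem}{\bf[\ref{speed}]}\label{Ee}
For every holomorphic $\varphi:\HH\to\HH$, the curve
$\eta\mapsto\E\,\varphi(M(X+i\eta))$, $0<\eta\le1$, has hyperbolic
speed at most $C\log^{d+2}(2/\eta)$ under the hypotheses of Theorem
\ref{A} (for large $L$), and at most $C\eta^{-1/2}$ under those of
Theorem \ref{D}.
\end{itheorem}

If the $X_e$ are themselves Cauchy variables, then so is $M(X)$, by
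the Poisson formula. Identities of this kind go back to Pitman and
Williams \cite{pw} and Lloyd \cite{lloyd}. The closest general result
is due to Aizenman and Warzel \cite{aw}, who derive the Cauchy law for
random Pick functions of one variable from invariance under shifts of
that variable, and apply this to spectra with known local limits. We
work at a fixed spectral parameter and use no information on the local
statistics of the poles. Sign-changing homogenization has been proved
for periodic media whose contrast lies outside the resonant range
\cite{br,bdt}. For random lattices inside that range we know only of
numerical and physical studies, such as \cite{cgll,jl}.

Several of our tools are borrowed. The analytic dependence on the
conductances is that of \cite{berg,gp}. Lemma \ref{averages} uses
spectral averaging and fractional moments in the manner of
\cite{weg,am}, and Lemma \ref{smoothing} lets several variables smooth
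one singularity, as in \cite{st}. The product in Lemma \ref{product}
is modeled on Riesz products. The replacement of a complex variable by
a mixture of Cauchy laws, used in Lemma \ref{compare}, also appears in
\cite{ds}.

Here is the plan. Section \ref{means} describes how a mean depends on
a part of the network. Section \ref{reson} shows that a resonance acts,
on average, like a dissipative edge. Section \ref{many} adds up these
local estimates, and Section \ref{limit} deduces the limit theorems.
Two computations are left to Appendices \ref{appsmooth} and
\ref{apprate}.

\section{Network means}\label{means}
\subsection{Preliminaries}
A \emph{Pick function} is a holomorphic function with values in $\HH$.
Its domain will be a disc, $\HH^n$, or a product of \emph{Siegel
half-spaces}, that is, of spaces of complex symmetric matrices with
positive definite imaginary part. The Pick functions taking the value
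$i$ at a given point form a compact family.

On the disc $|\zeta|<r$ we have Carath\'eodory's inequality
\begin{equation}\label{cara}
|F'(0)|\le 2r^{-1}\im F(0).
\end{equation}
On $\HH^n$ the Schwarz lemma gives
$\dist(F(c),F(c'))\le\max_j\dist(c_j,c'_j)$. In particular, if
$|c_j|\le K+3$ and $\im c_j\ge s$ for all $j$, then
\begin{equation}\label{harnack}
C^{-1}s\,\im F(\ii)\le\im F(c)\le Cs^{-1}\im F(\ii).
\end{equation}

On $\HH^n$ the function $\im F$ is the Poisson integral of a unique
positive measure on $(\R\cup\infty)^n$; see \cite[Chapter 2]{rud1}.
Hence $\im F(x+iy)\,dx$ converges vaguely on $\R^n$, as $y\to0$, to a
measure $\mu_F$. If $F_k\to F$ locally uniformly, then
$\mu_{F_k}\to\mu_F$ vaguely. We also need the reflection form of the
edge-of-the-wedge theorem \cite{rud2}.

\begin{fact}\label{wedge}
If $\mu_F$ vanishes on an open set $U\subset\R^n$, then $F$ extends
holomorphically to a complex neighborhood of $U$ and is real on $U$.
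The neighborhood depends on $U$ but not on $F$.
\end{fact}

Fix $\gamma\in(0,1)$ such that, for $U=(-1,1)^2$, this neighborhood
contains the bidisc of radius $\gamma$ about the origin.

\subsection{Blocks}
A \emph{block} is a set $B$ of edges with a pair of subspaces
$W_B^0\subset W_B\subset\R^B$. We use two kinds.
\begin{itemize}
\item In the setting of Theorem \ref{D}, blocks are \emph{stars}. Here
$B$ is the set of edges at a vertex of degree at most $q$,
$W_B=\R^B$, and $W_B^0$ is spanned by the gradient of the indicator of
that vertex.
\item In the setting of Theorem \ref{A}, blocks are \emph{boxes}. Here
$B$ is the edge set of an elementary square, or of a cube which does
not wrap around the torus. The space $W_B$ consists of the gradients
on $B$, and $W_B^0$ of the gradients of functions supported on
interior vertices. For an elementary square, $W_B^0=0$.
\end{itemize}

Given $c\in\C^B$, call $h\in W_B\otimes\C$ \emph{harmonic} if
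$\sum c_eh_ek_e=0$ for all $k\in W_B^0$. When the form $\sum c_eh_e^2$
is nondegenerate on $W_B^0$, every class $v\in(W_B/W_B^0)\otimes\C$
has a unique harmonic representative $h$. The Schur complement
$v\mapsto\sum c_eh_e^2$ is then given by a symmetric matrix
$\Lambda_B(c)$, the \emph{response matrix}. Since $\bar h$ represents
$\bar v$, we have $\bar v^{\,t}\Lambda_Bv=\sum c_e|h_e|^2$, and so
\begin{equation}\label{power}
\bar v^{\,t}(\im\Lambda_B)v=\sum_e\im c_e\,|h_e|^2 .
\end{equation}

Let $\Omega_B\subset\C^B$ be the open set where $\Lambda_B$ is defined
and has positive definite imaginary part. Then $c\in\Omega_B$ if and
only if the right side of (\ref{power}) is positive for every nonzero
harmonic $h$. (Degeneracy would give a harmonic
$0\neq h\in W_B^0\otimes\C$, and for it $\sum c_e|h_e|^2=0$.) Clearly
$\HH^B\subset\Omega_B$. Our arguments rest on the fact that
$\Omega_B$ is considerably larger.

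A \emph{Pick function of $B$} is a function $G\circ\Lambda_B$ on
$\Omega_B$, where $G$ is a Pick function on the Siegel half-space. A
function of all the conductances $c_e\in\HH$ is \emph{admissible} if,
for every family of edge-disjoint blocks, it is jointly a Pick function
of their response matrices and the remaining conductances. A Pick
function of an admissible function is admissible. On the torus, let
$A_L(c)$ be the symmetric $d\times d$ matrix with $M_L=p^tA_Lp$.

\begin{lemma}\label{admissible}
The mean $M$ is admissible, and so is every Pick function of $A_L$. If
$B\subset Q$ are boxes, then a Pick function of $Q$, with the
conductances outside $B$ fixed in $\HH$, agrees on $\HH^B$ with a Pick
function of $B$.
\end{lemma}
\begin{proof}
Let $V^0$ be the space of gradients and $V=V^0+\R g$; for $A_L$, add
all the constant fields. Take edge-disjoint blocks $B_j$ and points
$Z_j$ of their Siegel half-spaces. In $\sum c_eh_e^2$, replace the
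terms coming from $B_j$ by the value of $Z_j$ on the class of
$h|_{B_j}$. This gives a form on $V/\bigoplus W^0_{B_j}$ with positive
definite imaginary part. Its Schur complement on $V/V^0$ is
holomorphic in the $Z_j$ and the remaining $c_e$, and has positive
definite imaginary part, as in (\ref{power}). Since Schur complements
can be taken in stages, it equals $M$ (or $A_L$) when
$Z_j=\Lambda_{B_j}(c)$. For the last assertion take
$(V,V^0)=(W_Q,W_Q^0)$.
\end{proof}

\subsection{Averages over a few edges}
From now on $z=\xi+i\eta$, with $|\xi|\le1$ and $0<\eta\le1$, and
$Y=X+z$. For a set $S$ of edges, let $Y^S$ be $Y$ with the coordinates
in $S$ replaced by $i$. Given a Pick function $F$ on $\HH^n$, put
\[
m_S=\E\im F(Y^S),\qquad m_e=m_{\{e\}} .
\]

\begin{lemma}\label{averages}
For $T\subset S\ne\emptyset$, with $C$ depending also on $|S|$,
\[
m_T\le Cm_S,\qquad m_S\le C\sum_{e\in S}m_e,\qquad
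m_e\le C\eta^{-1}m_\emptyset .
\]
\end{lemma}
\begin{proof}
The last inequality is (\ref{harnack}) in the variable $c_e$. For the
first, note that $\rho\le CP_i$, and that a positive harmonic function
dominates the Poisson integral of its boundary values. Averaging
$\im F$ over $Y_e$ therefore gives at most $C$ times its value at
$c_e=z+i$, and hence at most $C$ times its value at $c_e=i$. Repeat
this for each $e\in S\setminus T$.

For the second inequality, condition on the variables outside $S$. Let
$t$ be real, and let $G$ be $F-t$ or $1/(t-F)$. The Pick function
$e^{i\pi/4}G^{1/2}$ has modulus at most $\sqrt2$ times its imaginary
part, so the first inequality gives
\[
\E|F(Y)-t|^{\pm1/2}\le C|F(\ii)-t|^{\pm1/2}.
\]
As the arithmetic mean is at least the harmonic mean,
\begin{equation}\label{half}
C^{-1}|F(\ii)-t|^{1/2}\le\E|F(Y)-t|^{1/2}\le C|F(\ii)-t|^{1/2}.
\end{equation}
Apply the upper bound in the single variable $c_e$, with
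$t=\re F(Y^{\{e\}})$. It shows that if resampling $Y_e$ changes $F$ by
$U$, then $\E|U|^{1/2}\le Cm_e^{1/2}$. Now let $Y'$ be an independent
copy of $Y$, and apply the lower bound with $t=\re F(Y')$. Resampling
one coordinate at a time, we get
\[
m_S^{1/2}\le C\,\E|F(Y)-F(Y')|^{1/2}+Cm_\emptyset^{1/2}
\le C\sum_{e\in S}m_e^{1/2}.
\]
Square, and average over the variables outside $S$.
\end{proof}

The next estimate is proved in Appendix \ref{appsmooth}.

\begin{lemma}\label{smoothing}
Let $F$ be a Pick function of a block $B$, and let $e\in B$.
\begin{itemize}
\item[(a)] If $B$ is an elementary square, then
$|\E\,\partial_eF(Y)|\le C\log^2(2/\eta)\,m_B$.
\item[(b)] If $B$ is a star, $\rho$ is Lipschitz near $0$, and
$\xi=0$, then $|\E\,\partial_eF(Y)|\le C\eta^{-1/2}m_B$.
\end{itemize}
\end{lemma}

\section{Resonances}\label{reson}
We want to replace $m_B$ by $m_\emptyset$ in Lemma \ref{smoothing}.
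This is impossible for general Pick functions: for $F=\sum c_e$ the
ratio $m_\emptyset/m_B$ is $\eta$. Here we must use both the structure
of the blocks and the change of sign.

\subsection{Screened edges}
Let $B$ be a block, $c^0\in\R^B$ and $0<\eps\le1$. Say that $e\in B$
is \emph{screened at $(c^0,\eps)$} if there is $s\in(0,\gamma\eps)$
such that, for all real $x$ close enough to $c^0$, the set $\Omega_B$
contains every $c$ with
\[
c_{e'}=x_{e'}+is\quad(e'\ne e),\qquad |c_e-x_e|\ge\gamma\eps/2 .
\]
Thus $c_e$ may be anywhere outside a small disc, even deep in the
lower half-plane.

\begin{lemma}\label{liouville}
Let $e$ be screened at $(c^0,\eps)$, and let $\rho$ be bounded away
from zero within distance $3\eps$ of each coordinate of $c^0$. Let
$F_k$ be Pick functions of $B$ with $F_k(\ii)=i$. Suppose that
$|\re z_k|\le\eps$, $0<\im z_k\le1$, and
$\E\im F_k(X+z_k)\to0$. Then $\im z_k\to0$, and no subsequential limit
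of the $F_k$ on $\HH^B$ depends on $c_e$.
\end{lemma}
\begin{proof}
The first assertion follows from (\ref{harnack}). Write
$F_k=G_k\circ\Lambda_B$, and pass to a subsequence along which
$G_k\to G$ and $z_k$ converges. The limit $F=G\circ\Lambda_B$ is a
Pick function of $B$. The boundary measure of $F_k(\cdot+z_k)$ is
$\im F_k(x+z_k)\,dx$, and its mass on the cube of half-side $3\eps$
about $c^0$ tends to zero. So $\mu_F$ vanishes on the open cube of
half-side $2\eps$. By Fact \ref{wedge}, the restriction of $F$ to
$\HH^B$ continues across this cube with real values.

Take a real $x$ close to $c^0$. Let $\Phi(t,w)$ be the value of $F$ at
$c_{e'}=x_{e'}+t$ $(e'\ne e)$, $c_e=x_e+w$. Applying Fact \ref{wedge}
in two variables, we see that $\Phi$ continues from $\HH^2$ to the
bidisc of radius $\gamma\eps$. In particular, $\Phi(is,\cdot)$
continues to $|w|<\gamma\eps$. By screening, it also continues to
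$|w|>\gamma\eps/2$, with positive imaginary part. The two
continuations agree on the upper half of the common annulus, and
therefore on all of it.

We obtain an entire function with positive imaginary part outside a
disc, and such a function is constant. Thus $\partial_eF=0$ whenever
$c_e\in\HH$ and $c_{e'}=x_{e'}+is$, with $x$ in a real open set. By
the identity theorem, $\partial_eF=0$ on $\HH^B$.
\end{proof}

\subsection{Stars}
\begin{lemma}\label{star}
Assume the hypotheses of Theorem \ref{D}, and let $\xi=0$. For every
Pick function $F$ of a star $B$ and every $e\in B$,
\[
|\E\,\partial_eF(Y)|\le C\eta^{-1/2}m_\emptyset .
\]
\end{lemma}
\begin{proof}
If $|B|=1$, then $F$ is constant. Otherwise, choose $\eps$ so that
$\rho$ is bounded away from zero on $[-3\eps,3\eps]$. We claim that
every $e\in B$ is screened at $(0,\eps)$.

Take $s<\gamma\eps/(16q)$, $\max|x_{e'}|<s$, and $c$ as in the
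definition. Then $|c_{e'}|\le2s$ for $e'\ne e$, while $|c_e|>4qs$. Let
$h\ne0$ be harmonic, and put $\Sigma=\sum_{e'\ne e}|h_{e'}|^2$.
Kirchhoff's law at the center gives $|c_eh_e|^2\le4qs^2\Sigma$. Hence
$\Sigma>0$, and the right side of (\ref{power}) is at least
$s\Sigma-4qs^2\Sigma/|c_e|>0$. This proves the claim.

It follows that $m_B\le Cm_\emptyset$. If not, we could normalize a
sequence of counterexamples by $F_k(\ii)=i$ and have
$m_\emptyset\to0$. By Lemma \ref{liouville} their limit would be the
constant $i$. But its boundary measure vanishes near $0$, as in the
proof of that lemma, which is absurd. Now apply Lemma
\ref{smoothing}(b).
\end{proof}

\subsection{The lattice}
In this subsection we assume the hypotheses of Theorem \ref{A}. Since
$\rho$ has bounded variation, it is bounded away from zero on some
open intervals $I_+\subset(0,\infty)$ and $I_-\subset(-\infty,0)$. The
support need not contain $0$, so a single vertex no longer suffices.
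We use instead a resonant cluster of negative edges.

\begin{lemma}\label{cluster}
There are a cube $B$ of radius at least $3$, an edge $e$ at its
center, and a pair $(c^0,\eps)$ at which $e$ is screened, such that
the $3\eps$-neighborhood of each coordinate of $c^0$ lies in
$I_+\cup I_-$.
\end{lemma}
\begin{proof}
Work first on $\Z^d$. Let $\mathcal G$ be the closure in $\ell^2$ of
the gradients of finitely supported functions, and let $\Pi$ be the
projection onto it. In Fourier variables, $\mathcal G$ consists of the
fields parallel to $(e^{ik_j}-1)_{j\le d}$. In particular, it contains
every square-summable field with zero sum around all elementary
squares.

If $S$ is the set of all edges in the first direction, then
$\Pi1_S\Pi$ acts on $\mathcal G$ as multiplication by
$|e^{ik_1}-1|^2/\sum_j|e^{ik_j}-1|^2$. Since $d\ge2$, its spectrum is
$[0,1]$. It is the strong limit of the operators $\Pi1_S\Pi$ along an
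increasing sequence of finite sets $S$. The eigenvalues of these finite
rank operators are therefore dense in $[0,1]$.

Fix $a\in I_+$. By the above, there are $-b\in I_-$ and a finite $S$
such that $a/(a+b)$ is an eigenvalue of $\Pi1_S\Pi$. Let $c^0$ equal
$-b$ on $S$ and $a$ elsewhere. Then $T=\Pi D_{c^0}\Pi$ has a nonzero
null vector in $\mathcal G$. Let $e$ be an edge on which this vector
does not vanish, and choose $\eps\le1$ to satisfy the last requirement
of the lemma. The spectral measure of $T$ at $\Pi1_e$ has an atom at
zero, so we can fix $0<s<\gamma\eps/4$ with
\[
|\langle\Pi1_e,(T+is)^{-1}\Pi1_e\rangle|>8/(\gamma\eps).
\]

For a cube $B$ centered at an endpoint of $e$, let $\Pi_B$ be the
projection onto $W_B^0$. For real $x$ put
\[
R_B=\langle\Pi_B1_e,(\Pi_BD_x\Pi_B+is)^{-1}\Pi_B1_e\rangle,\qquad
\vartheta_B=\max_h\frac{|h_e|^2}{\|h\|^2},
\]
where $h$ ranges over the nonzero fields harmonic for $x+is$.

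Take $x=c^0$ and let $B$ grow. Since $\Pi_B\to\Pi$ strongly, $R_B$
tends to the inner product above. Also $\vartheta_B\to0$. Otherwise, a
weak limit of normalized maximizers would be a nonzero
$h\in\mathcal G$ with $(T+is)h=0$, which is impossible as $T$ is
self-adjoint. So we can fix $B$ with
\[
|R_B|>8/(\gamma\eps),\qquad\vartheta_B<4s/(\gamma\eps).
\]
These inequalities persist for $x$ near $c^0$.

Now replace $x_e+is$ by a value $c_e$ with
$|c_e-x_e|\ge\gamma\eps/2$. The increment $\Delta$ satisfies
$|\Delta R_B|>2$. By the rank one formula, the form stays
nondegenerate on $W_B^0$, and $\Lambda=\Lambda_B(x+is)$ changes to
\[
\Lambda+\frac{\Delta}{1+\Delta R_B}\,\psi\psi^t .
\]
Here $\psi^tv=h_e$, with $h$ the harmonic representative of $v$ for
$x+is$. The scalar factor has modulus at most
$2/|R_B|<\gamma\eps/4$. Applying (\ref{power}) to $v$ and to $\bar v$,
we find
\[
|\bar v^{\,t}\psi\psi^tv|\le(\vartheta_B/s)\,\bar v^{\,t}(\im\Lambda)v .
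\]
The new matrix therefore has positive definite imaginary part, and $e$
is screened.
\end{proof}

Fix this $\eps$, and assume from now on that $|\xi|\le\eps$. By the
symmetries of the lattice, each edge $e$ has such a cube $B(e)$, of a
fixed size.

\begin{lemma}\label{local}
For every Pick function of $B=B(e)$,
\begin{equation}\label{sub}
m_e\le Cm_\emptyset+\tfrac12\max_{e'\in B}m_{e'} .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{averages}, it is enough to find, for every $\delta>0$, a
constant $C_\delta$ with $m_e\le C_\delta m_\emptyset+\delta m_B$.
Suppose that $F_k,z_k$ violate this with $C_\delta=k$. Normalize by
$F_k(\ii)=i$, so that $m_B=1$. Then $\delta<m_e\le C$, and hence
$m_\emptyset\to0$. By Lemma \ref{liouville} we may assume that $z_k$
tends to a real number and that $F_k\to F$, with $F$ independent of
$c_e$.

For $0\le\tau\le1/2$, let $m^k_S(\tau)$ be the average $m_S$ formed
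with $F_k$ and $z_k+i\tau$. Every edge of $B$ lies in an elementary
square of $B$, and every edge other than $e$ lies in one that avoids
$e$. By Lemmas \ref{admissible}, \ref{smoothing}(a) and
\ref{averages}, the $\tau$-derivatives of $m^k_\emptyset$ and $m^k_e$
are therefore at most $C\log^2(2/\tau)$ in modulus, for large $k$.

For fixed $\tau>0$ we have $m_e^k(\tau)-m_\emptyset^k(\tau)\to0$,
because $F$ does not depend on $c_e$. It follows that
$\limsup_km^k_e(0)\le C\tau\log^2(2/\tau)$. For small $\tau$ this
contradicts $m_e>\delta$.
\end{proof}

\begin{lemma}\label{cube}
There is $R\le C\log(2/\eta)$ such that
\[
|\E\,\partial_eF(Y)|\le C\log^2(2/\eta)\,m_\emptyset
\]
for every Pick function $F$ of the cube of radius $R$ about $e$. For
$L\ge L_0(d,\rho)$, the same inequality holds for every admissible $F$
on the torus.
\end{lemma}
\begin{proof}
By Lemma \ref{admissible} and conditioning, (\ref{sub}) holds for $F$
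at every edge $e'$ for which $B(e')$ lies in the cube, and at every
edge of a large torus. Take $R$ to be a large multiple of
$\log(2/\eta)$. Starting from any edge $e'$ of an elementary square
$S\ni e$, we can then iterate (\ref{sub}) at least $\log_2(2/\eta)$
times. The last inequality of Lemma \ref{averages} bounds the
remainder, and we get $m_{e'}\le Cm_\emptyset$. Hence
$m_S\le Cm_\emptyset$, and Lemma \ref{smoothing}(a) finishes the
proof.
\end{proof}

\section{Many blocks at once}\label{many}
Adding the estimates of Lemmas \ref{star} and \ref{cube} over all
edges would cost a factor equal to the number of edges. For disjoint
blocks this loss can be avoided.

\begin{lemma}\label{product}
Let $B_1,\dots,B_n$ be edge-disjoint blocks, and let $e_j\in B_j$.
Suppose that $|\E\,\partial_{e_j}G(Y)|\le\lambda\,\E\im G(Y)$ for each
$j$ and each Pick function $G$ of $B_j$. Then for every admissible
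$F$,
\[
\Big|\sum_{j=1}^n\E\,\partial_{e_j}F(Y)\Big|\le2\lambda\,\E\im F(Y).
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be complex, with $|\zeta|<1/\lambda$. By hypothesis, the
functional $G\mapsto\E(G+\zeta\partial_{e_j}G)(Y)$ sends the Pick
functions of $B_j$ into $\HH$. Apply it to $F$ in the block $B_1$. The
result is a Pick function of the other response matrices and the
remaining conductances; it is holomorphic because $Y_e$ stays in a
compact subset of $\HH$. Continue with $B_2,\dots,B_n$, and then
average over the remaining edges. We find that the polynomial
\[
\zeta\longmapsto\E\Big[\prod_{j=1}^n(1+\zeta\partial_{e_j})F\Big](Y)
\]
maps the disc $|\zeta|<1/\lambda$ into $\HH$. Now use (\ref{cara}).
\end{proof}

\begin{theorem}\label{speed}
For every admissible $F$,
\[
\Big|\frac{d}{dz}\E F(X+z)\Big|\le\lambda(\eta)\,\im\E F(X+z),
\]
in each of the following cases:
\begin{itemize}
\item under the hypotheses of Theorem \ref{D}, with $\xi=0$ and
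$\lambda(\eta)=C\eta^{-1/2}$;
\item under those of Theorem \ref{A}, with $L\ge L_0$, $|\xi|\le\eps$
and $\lambda(\eta)=C\log^{d+2}(2/\eta)$.
\end{itemize}
\end{theorem}
\begin{proof}
The derivative is $\sum_e\E\,\partial_eF(Y)$. In the first case,
assign to each edge a star containing it. A star shares edges with at
most $q$ other stars, and each star is assigned to at most $q$ edges.
So a greedy coloring divides the edges into at most $q(q+1)$ classes,
in each of which the assigned stars are edge-disjoint. Apply Lemmas
\ref{star} and \ref{product} to each class.

In the second case, take $R$ from Lemma \ref{cube}. If $L>4R$, assign
to each edge its cube of radius $R$. Now $CR^d$ classes suffice, and
we apply Lemmas \ref{cube} and \ref{product}. If $L\le4R$, there are
at most $CR^d$ edges, and we add up the second assertion of Lemma
\ref{cube}.
\end{proof}

\section{Convergence to the Cauchy law}\label{limit}
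\subsection{Removing the dissipation}
In either case of Theorem \ref{speed}, put
$\omega(\eta)=\int_0^\eta\lambda(t)\,dt$.

\begin{lemma}\label{compare}
Let $F$ be admissible, and rational with real coefficients. Then
$F(X)$ has a continuous positive density $f$. For all $w\in\HH$ and
$0<\eta\le1$,
\[
\sup_x\Big|\log\frac{f(x)}{P_w(x)}\Big|
\le\omega(\eta)+\log\E\,e^{\dist(F(X+i\eta),\,w)} .
\]
\end{lemma}
\begin{proof}
Let $f_\eta(x)=\E P_{F(X+i\eta)}(x)$. This is the density of
$\re F(X+i\eta)+Z\im F(X+i\eta)$, where $Z$ is an independent standard
Cauchy variable. As $\eta\to0$, that variable tends to $F(X)$ almost
surely.

For real $x$, the function $1/(x-F)$ is admissible and has imaginary
part $\pi P_F(x)$. Theorem \ref{speed} therefore gives
$|\partial_\eta\log f_\eta(x)|\le\lambda(\eta)$. So $\log f_\eta$
converges uniformly to a function $\log f$, with error at most
$\omega(\eta)$, and $f$ is the density of $F(X)$. Finally,
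$|\log(P_{w'}/P_w)|\le\dist(w',w)$. Together with Jensen's inequality,
this bounds $|\log(f_\eta/P_w)|$ by the last term in the statement.
\end{proof}

It remains to show that $M(X+i\eta)$ is concentrated. This follows
from concentration for positive conductances, through the next lemma,
which is proved in Appendix \ref{apprate}. Write $\ell(z)$ for the
Euclidean distance from $z$ to $[-K,K]$. By (\ref{spectral}),
\begin{equation}\label{apriori}
|M(X+z)-z|\le K+K^2/\ell(z),\qquad\im M(X+i\eta)\ge\eta .
\end{equation}

\begin{lemma}\label{continue}
Let $w(z)$ be a deterministic holomorphic function on
$\C\setminus[-K,K]$ obeying the bounds (\ref{apriori}). Suppose that
$\E|M(X+z)-w(z)|^2\le C\delta$ for $z\in[3K,4K]$. If $\delta$ is small
enough, then there is
\[
\eta\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}
\quad\text{such that}\quad
\E\,e^{\dist(M(X+i\eta),\,w(i\eta))}\le1+2\eta .
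\]
\end{lemma}

\subsection{General networks}
\begin{theorem}\label{general}
Under the hypotheses of Theorem \ref{D}, the limit
$w=\lim_{\eta\downarrow0}\E M(X+i\eta)$ exists, and $\dist(w,i)\le C$.
The density $f$ of $M(X)$ satisfies $|\log(f/P_i)|\le C$ and, if
$\kappa\le1/2$,
\[
|\log(f/P_w)|\le C(\log(1/\kappa))^{-1/3}.
\]
\end{theorem}
\begin{proof}
Put $w(z)=\E M(X+z)$. Since $M(\ii)=i$, the Schwarz lemma places
$M(X+i)$ in a hyperbolic disc of radius $C$ about $i$. By convexity,
$w(i)$ lies there too. Theorem \ref{speed} shows that the limit $w$
exists and that $\dist(w,w(i\eta))\le\omega(\eta)$. Lemma
\ref{compare}, with $\eta=1$, gives $|\log(f/P_i)|\le C$. It remains
to treat small $\kappa$.

For positive conductances $c,c'$, let $h,h'$ be the stationary fields
$g+\nabla u$. As $h-h'$ is a gradient,
\[
M(c')-M(c)=\sum_e(c'_e-c_e)h_eh'_e .
\]
In particular, $\partial_eM=h_e^2$. For $z\in[3K,4K]$, all possible
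values of the conductances $X_e+z$ are within a factor of $2$ of one
another. By homogeneity, $h_e^2\le\kappa$. Also $\sum h_e^2\le2$,
because $\sum c_eh_e^2=M(c)\le\max c_e$. Resampling $X_e$ thus changes
$M$ by at most $2K\sqrt\kappa\,|h_e|$, and the Efron--Stein inequality
gives
\[
\E|M(X+z)-w(z)|^2\le4K^2\kappa .
\]
Take $\eta$ from Lemma \ref{continue} with $\delta=\kappa$. By Lemma
\ref{compare},
$|\log(f/P_w)|\le2\omega(\eta)+2\eta\le C\eta^{1/2}$, which is enough.
\end{proof}

\begin{remark}\rm
For the harmonic mean of $n\ge2$ variables, $q=2$ and $\kappa\le4/n$.
Another example is the mean of $4^k$ variables obtained by taking
harmonic means of pairs, then arithmetic means of pairs, and so on
alternately. Here $q=2$ and $\kappa\le(4/9)^k$.

Some hypothesis on the network is needed, since the arithmetic mean is
the mean of a bouquet of loops. Some hypothesis at zero is needed as
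well: for the uniform density on $[0,1]$, the harmonic mean is of
order $1/\log n$ \cite{kr}. Finally, Theorem \ref{A} fails for $d=1$.
If the support of $\rho$ avoids zero, then $1/M_L$ is an average of
bounded independent variables.
\end{remark}

\subsection{The torus}
We use the following consequence of the error estimates of Gloria,
Neukamm and Otto \cite{gno} for periodic approximation.

\begin{fact}\label{homog}
Let $d\ge2$, and let the conductances be independent and identically
distributed in $[1,2]$. There is a number $\sigma$, depending on their
law, such that $\E\|A_L-\sigma I\|^2\le C_d/L$.
\end{fact}

By homogeneity, this applies to $X+z$ for $z\ge3K$. By
(\ref{apriori}) and Vitali's theorem, $\E M_L(X+z)$ converges locally
uniformly on $\C\setminus[-K,K]$. The limit is the analytic
continuation of $\sigma(z)$. It does not depend on $p$, and it obeys
the bounds (\ref{apriori}).

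\begin{theorem}\label{lattice}
Under the hypotheses of Theorem \ref{A}, $\sigma(i\eta)$ converges to
a point $\sigma_*\in\HH$ as $\eta\downarrow0$. For large $L$,
\[
\sup_x\Big|\log\frac{f_L(x)}{P_{\sigma_*}(x)}\Big|
\le C\,\frac{(\log\log L)^{d+3}}{\log L}.
\]
\end{theorem}
\begin{proof}
Letting $L\to\infty$ in Theorem \ref{speed}, with $F=M_L$, we get
\begin{equation}\label{sigmaspeed}
|\sigma'(z)|\le C\log^{d+2}(2/\eta)\,\im\sigma(z),\qquad|\xi|\le\eps .
\end{equation}
The curve $\sigma(i\eta)$, $0<\eta\le1$, thus has finite hyperbolic
length. So it has a limit $\sigma_*$ \emph{inside} $\HH$, and
$\dist(\sigma_*,\sigma(i\eta))\le\omega(\eta)$. By Fact \ref{homog},
Lemma \ref{continue} applies with $w(z)=\sigma(z)$ and $\delta=1/L$.
For the resulting $\eta$, Lemma \ref{compare} bounds the left side of
the assertion by $2\omega(\eta)+2\eta\le C\eta\log^{d+2}(2/\eta)$.
\end{proof}

\begin{theorem}\label{measure}
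For $d\ge2$, the measures $\E\nu_X$ converge weakly to a measure
$\nu$. On $(x_-,x_+)$ it has the density $\pi^{-1}\im\sigma(-t+i0)$,
which is positive and locally H\"older continuous of every exponent
less than $1$.
\end{theorem}
\begin{proof}
The measures are supported in $[x_-,x_+]$ and have mass at most $K^2$.
By (\ref{spectral}) their Stieltjes transforms converge. Hence they
converge weakly, and
\[
\sigma(z)=z+\E X_e-\int\frac{d\nu(t)}{t+z}.
\]
For $t\in(x_-,x_+)$, the variables $X_e-t$ take both signs, so
(\ref{sigmaspeed}) holds for $\re z$ near $-t$. Integrating in $\eta$
shows that $\im\sigma$ is bounded above and away from zero there.
Consequently $|\sigma'|\le C\log^{d+2}(2/\eta)$. By the
Hardy--Littlewood criterion, $\sigma$ is H\"older continuous up to the
real axis near $-t$, with every exponent less than $1$. Stieltjes
inversion completes the proof.
\end{proof}

\begin{theorem}\label{dual}
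If $d=2$, and $-k/X_e$ has the law of $X_e$ for some $k>0$, then
$\sigma_*=i\sqrt k$.
\end{theorem}
\begin{proof}
Such a law charges both half-lines. We use the duality of Keller
\cite{kel} and Dykhne \cite{dyk}. Let $J$ be rotation by a right
angle. The stationary field $h$ has mean $p$, and the current $ch$ is
divergence free with mean $A_Lp$. Rotate both onto the dual torus. The
current becomes a curl-free field with mean $JA_Lp$. Its product with
the conductances $1/c$ is divergence free, with mean $Jp$. So the dual
torus with conductances $1/c$ has effective matrix $JA_L^{-1}J^{-1}$.

Take $p=(1,0)$. By the hypothesis and homogeneity, $M_L(X)$ has the
same law as $N_L(X)$, where $N_L=-k(A_L^{-1})_{22}$. The map
$Z\mapsto-Z^{-1}$ preserves the Siegel half-space, so $N_L$ is
admissible.

Fix $\eta>0$. Estimate (\ref{twoconst}) below, applied in three
directions $p$, shows that $A_L(X+i\eta)\to\sigma(i\eta)I$ in
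probability. Hence $N_L(X+i\eta)\to-k/\sigma(i\eta)$ in probability.
By the Schwarz lemma, these variables stay in a compact subset of
$\HH$. Let $L\to\infty$ and then $\eta\to0$ in Lemma \ref{compare}. We
find that the limiting density of $N_L(X)$ is $P_{-k/\sigma_*}$.
Therefore $\sigma_*=-k/\sigma_*$.
\end{proof}

\appendix

\section{Smoothing by neighboring edges}\label{appsmooth}
Here we prove Lemma \ref{smoothing}. The distributional derivative
$\rho'$ is a finite measure. For $\phi$ holomorphic on $\HH$,
integration by parts gives
\[
\E\phi(Y_e)=\int\phi(u+z+i)\rho(u)\,du
+i\int_0^1\!\!\int\phi(u+z+it)\,\rho'(du)\,dt .
\]
Write the right side as $\int\phi\,d\beta$. The complex measure
$\beta$ has total variation at most $C$, and lives on the set where
$|c|\le K+3$ and $\eta\le\im c\le2$. Moreover,
\begin{equation}\label{moments}
\int\frac{d|\beta|}{(\im c)^{1/2}}\le C,\quad
\int\frac{d|\beta|}{\im c}\le C\log\frac2\eta,\quad
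\int\frac{d|\beta|}{(\im c)^{3/2}}\le\frac{C}{\sqrt\eta}.
\end{equation}

Using this in each variable, we have
$\E\,\partial_eF(Y)=\int\partial_eF\,d\beta^{\otimes B}$. At a point
$c$ of the support, put
\[
u=\re c_e,\qquad y=\im c_e,\qquad y'=\min_{e'\ne e}\im c_{e'} .
\]
(A star with one edge can be ignored, since then $F$ is constant.)
Suppose that $c$ stays in $\Omega_B$ when any $\zeta$ with $|\zeta|<r$
is added to $c_e$. Then (\ref{cara}) and (\ref{harnack}) give
\begin{equation}\label{pointwise}
|\partial_eF(c)|\le\frac{C\,m_B}{r\,\min(y,y')}.
\end{equation}
Below, $\Sigma=\sum_{e'\ne e}|h_{e'}|^2$.

\subsection{Squares}
A gradient has zero sum around the square, so $|h_e|^2\le3\Sigma$. For
the perturbed conductances, the right side of (\ref{power}) is
therefore at least
\[
(y-|\zeta|+y'/6)|h_e|^2+y'\Sigma/2 .
\]
We may thus take $r=(y+y')/6$. The bound (\ref{pointwise}) is then at
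most $Cm_B/(yy')$. Since $1/y'\le\sum_{e'\ne e}1/\im c_{e'}$, part (a)
follows from (\ref{moments}).

\subsection{Stars}
If $|\zeta|\le|c_e|/2$, then Kirchhoff's law for the perturbed
conductances gives $u^2|h_e|^2\le C\Sigma$ for every harmonic $h$. The
right side of (\ref{power}) is then at least
\[
\big(y-|\zeta|+u^2y'/(2C)\big)|h_e|^2+y'\Sigma/2 .
\]
So we may take $r=(y+u^2y')/C'$ with $C'$ large; this is at most
$|c_e|/2$.

Let $\rho$ be Lipschitz on $(-u_0,u_0)$. Where $|u|\ge u_0$, the bound
(\ref{pointwise}) is at most $Cm_B/(yy')$. This region contributes at
most $C\log^2(2/\eta)\,m_B$. Where $|u|<u_0$, the measure $|\beta|$
has bounded density in $u$ at each height, and
\[
\int_\R\frac{du}{y+u^2y'}=\frac{\pi}{\sqrt{yy'}} .
\]
It remains to integrate $(1/y+1/y')(yy')^{-1/2}$ over the heights.
This gives at most $C\eta^{-1/2}$, as in (\ref{moments}), and proves
part (b).

\section{Concentration at complex conductances}\label{apprate}
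Here we prove Lemma \ref{continue}. Put
$V(z)=\E|M(X+z)-w(z)|^2$. This is the squared norm of a holomorphic
function with values in a Hilbert space, so $\log V$ is subharmonic on
$\C\setminus[-K,K]$. For $0<\eta\le1$, consider the domain
\[
\{z:\ |z|<5K,\ \ell(z)>\eta/2\}\setminus[3K,4K].
\]
By (\ref{apriori}), $V\le C\eta^{-2}$ on its boundary. By hypothesis,
$V\le C\delta$ on the slit $[3K,4K]$.

The harmonic measure of the slit, seen from $i\eta$, is at least
$\eta/C$. Indeed, Brownian motion started at $i\eta$ leaves the
rectangle $|\re z|<1$, $\eta/2<\im z<2$ through its top side with
probability at least $\eta/C$. From there it reaches the slit within
the domain with probability at least $1/C$. The two-constants theorem
now gives
\begin{equation}\label{twoconst}
V(i\eta)\le C\eta^{-2}\delta^{\eta/C}.
\end{equation}

Take $\eta=C_1\log\log(1/\delta)/\log(1/\delta)$ with $C_1$ large. For
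small $\delta$, (\ref{twoconst}) gives $V(i\eta)\le\eta^4$. For
$w_1,w_2\in\HH$, the number
\[
t=\frac{|w_1-w_2|}{\sqrt{\im w_1\,\im w_2}}
=2\sinh\frac{\dist(w_1,w_2)}2
\]
satisfies $e^{\dist(w_1,w_2)}\le1+t+t^2$. Take $w_1=M(X+i\eta)$ and
$w_2=w(i\eta)$. Both have imaginary part at least $\eta$, so
$\E t^2\le\eta^2$. Hence
$\E\,e^{\dist(w_1,w_2)}\le1+\eta+\eta^2\le1+2\eta$, as required.

\end{document}
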